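# Matching the Best Sampling Probabilities for Heterogeneous Max-Cut Problems in One Pass

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Drineas, Kannan, and Mahoney estimated the Max-Cut value of a weighted graph to within $\epsilon n\|A\|_F$, using three passes and $\exp(\mathrm{poly}(1/\epsilon))$ space. Recent sampling theorems give the same error with one pass and $O(\epsilon^{-4})$ counters. We replace $n\|A\|_F$ by

$$\Gamma(A)=\inf_p\Big(\sum_{i<j}\frac{A_{ij}^2}{p_ip_j}\Big)^{1/2},$$

where $p$ ranges over all distributions on the vertices. This quantity is never larger, and it can be smaller by a factor of order $n$. Our algorithm has error at most $\epsilon\,\Gamma(A)$ with probability $9/10$. It makes one pass over polynomially many signed integer updates of polynomial size, and it stores $\epsilon^{-4}\,\mathrm{polylog}(n)$ bits during the pass. It thus gives $(1\pm\epsilon)$-estimates for metric and core-dense instances, and it extends to Boolean constraint satisfaction problems of fixed arity. In the original three-pass model, the same Max-Cut guarantee holds with probability $3/4$ using $\epsilon^{-4}\,\mathrm{polylog}(1/\epsilon)$ words. The exponent 4 cannot be lowered for linear sketches of real signed matrices. The main technique is a method for choosing sampling probabilities after the data have gone by.

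**Keywords:** Max-Cut algorithm; nonuniform sampling; turnstile streams; linear sketches

## 1. INTRODUCTION

### 1.1. Background

We consider the problem of estimating the maximum cut of a large graph whose edge weights are spread very unevenly. Let $A$ be a symmetric $n\times n$ matrix with zero diagonal, and write

$$\mathrm{MC}(A)=\max_{S\subseteq[n]}\sum_{i\in S,\,j\notin S}A_{ij},\qquad W=\|A\|_1=\sum_{i<j}|A_{ij}|.$$

For bounded weights, a uniform sample of $\mathrm{poly}(1/\epsilon)$ vertices determines $\mathrm{MC}(A)$ to within $\epsilon n^2$ [1, 22]. To handle heterogeneous weights, Drineas, Kannan, and Mahoney [8, Theorem 4] used data-dependent sampling. They obtained error $\epsilon n\|A\|_F$ with three passes and $\exp(\mathrm{poly}(1/\epsilon))$ space. They asked for a better dependence on $\epsilon$, and for an extension to Max-$r$-CSP.

Bender and Krauthgamer [4], Bei and Wu [3], and He [12] recently showed that $O(\epsilon^{-2})$ vertices suffice for bounded weights. More generally, for nonnegative weights, [4, Theorem 2.1] implies that $q$ draws from any *given* distribution $p$ yield expected error

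$$O\bigg(\frac1{\sqrt q}\Big(\sum_{i<j}\frac{A_{ij}^2}{p_ip_j}\Big)^{1/2}\bigg).\tag{1}$$

Related Frobenius-norm bounds for every fixed arity appear in [3]. A uniform sample can be fixed in advance, so these results give error $\epsilon n\|A\|_F$ with one pass and $O(\epsilon^{-4})$ counters. This is the benchmark that we improve.

The difficulty with using a better $p$ in (1) is that it depends on the whole input. By the time a vertex is known to be important, most of its edges may have passed. Degree-based probabilities are known to work for metric and core-dense instances [10, 11]. They have been implemented with two passes for unweighted graphs [5], and for metrics presented as streams of *points* [6, 15]. For general nonnegative weights presented as entry updates, one pass gives a cut sparsifier in $\tilde O(n/\epsilon^2)$ bits [19]. In the worst case, $\Omega(n)$ bits are needed to beat the factor 2 in one pass [16].

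### 1.2. Summary of Main Result

We show that one pass suffices to match (1) for the best $p$, with no advance knowledge of it. We may even disregard any part of the matrix, at the price of its total weight. Define

$$\mathcal E_q(A)=\inf_B\Big\{\|A-B\|_1+\frac{\Gamma(B)}{\sqrt q}\Big\}.$$

Suppose that $A$ is given by polynomially many integer updates of polynomial size, of either sign. Theorem 3 gives a one-pass algorithm that stores $q\epsilon^{-2}\,\mathrm{polylog}(n)$ bits and returns $Z$ such that, with probability $9/10$,

$$|Z-\mathrm{MC}(A)|=O\big(\mathcal E_q(A)+\epsilon W\big).\tag{2}$$

In particular, $\epsilon^{-4}\,\mathrm{polylog}(n)$ bits give error $\epsilon\,\Gamma(A)$. As in [8], the output is a value and not a cut. The computation after the pass takes time $2^{O(q)}+\mathrm{poly}(n)$.

The uniform distribution shows that $\Gamma(A)\le n\|A\|_F$. For a graph with a single edge, the two differ by a factor of order $n$. For the power-law weights $A_{ij}=(ij)^{-3/4}$, both $\Gamma(A)$ and $\mathrm{MC}(A)$ are $\Theta(\sqrt n)$, as the choice $p_i\propto i^{-3/4}$ shows. Here $n\|A\|_F=\Theta(n)$, so for fixed $\epsilon$ the earlier bound is vacuous, while ours gives relative error.

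We also obtain relative error for metric, core-dense, and bounded-rank nonnegative matrices. To our knowledge, no one-pass algorithm with polylogarithmic space was known for these classes under entry updates. Corollary 3 removes the dependence on $n$ in the three-pass model of [8].

### 1.3. Summary of Intermediate Results

The first intermediate result bounds the sampling error by a truncated loss function (Theorem 1). Its core, Lemma 3, adapts the argument of [4] to polynomials, and we do not claim that argument as new. What matters for us is that the loss is preserved in expectation by sampling, and can be estimated from random coefficients. The second result is that the loss, although not convex, can be approximately minimized by a linear program (Theorem 2).

The algorithm combines these with the random rescaling used in precision sampling [2] and with the samplers of [14]. Following a vertex sample by an edge sample is an idea used in [5]. The new ingredient is an oversampled pool of vertices, on which near-optimal probabilities are learned without storing the induced subgraph.

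### 1.4. Outline of the Paper

Section 2 fixes notation and states the tools we use. Section 3 proves the intermediate results. Section 4 presents the algorithm and proves the main theorem. Section 5 gives lower bounds, and Section 6 concludes.

## 2. REVIEW OF RELEVANT BACKGROUND

### 2.1. Review of Multilinear Programs

Fix $r\ge2$; implied constants may depend on $r$. An *instance* is a vector of coefficients $a=(a_e)$, indexed by the sets $e\subseteq[n]$ with $1\le|e|\le r$. For a vector $x$ indexed by $[n]$, write $x_e=\prod_{i\in e}x_i$. Put

$$f_a(x)=\sum_ea_ex_e,\qquad \mathrm{OPT}(a)=\max_{x\in[-1,1]^n}f_a(x),\qquad W=\|a\|_1,\qquad d_i=\sum_{e\ni i}|a_e|.$$

The maximum is attained on $\{\pm1\}^n$, and

$$|\mathrm{OPT}(a)-\mathrm{OPT}(b)|\le\|a-b\|_1.\tag{3}$$

For weights $w\in\mathbb R^n_{\ge0}$, the reweighted instance $a^w$ has coefficients $a_ew_e$. Thus $\mathrm{OPT}(a^w)=\max_{|x|\le w}f_a(x)$, where the inequality is coordinatewise.

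Max-Cut corresponds to $a_{\{i,j\}}=-A_{ij}$, since then

$$\mathrm{MC}(A)=\tfrac12\sum_{i<j}A_{ij}+\tfrac12\mathrm{OPT}(a).\tag{4}$$

Likewise, the objective of a weighted Boolean Max-$r$-CSP is a constant plus some $f_a$. An integer change in the weight of a constraint changes at most $2^r$ coefficients, by multiples of $2^{-r}$. The constant term can be kept in one counter, so it suffices to estimate $\mathrm{OPT}(a)$.

Let $\Delta=\{p\in\mathbb R_{\ge0}^n:\sum_ip_i\le1\}$. With the conventions $0/0=0$ and $t/0=\infty$ for $t>0$, define

$$\Gamma(a)=\inf_{p\in\Delta}\Big(\sum_e\frac{a_e^2}{p_e}\Big)^{1/2},\qquad \mathcal E_q(a)=\inf_b\Big\{\|a-b\|_1+\frac{\Gamma(b)}{\sqrt q}\Big\}.$$

For $p\in\Delta$ we have $\sum_{S\subseteq[n]}p_S=\prod_i(1+p_i)<3$. By Cauchy–Schwarz, for $q\ge1$,

$$W\le2\Gamma(a),\qquad \frac W{2\sqrt q}\le\mathcal E_q(a)\le\min\Big\{W,\frac{\Gamma(a)}{\sqrt q}\Big\}.\tag{5}$$

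### 2.2. Review of Sketching

In a *turnstile stream*, an integer vector starts at zero and receives additive updates to its coordinates. We assume that the number of updates, their magnitudes, $q$, and $1/\epsilon$ are all at most $n^{O(1)}$. By adding unused variables, we may assume that $n$ is large. The notation $\tilde O$ hides powers of $\log n$.

We use three known linear sketches of a turnstile vector $z$ of dimension $n^{O(1)}$. For any constant $c$, each guarantee holds outside an event of probability $n^{-c}$.

- **Norm estimation** [13]. With $\tilde O(\delta^{-2})$ bits, one obtains a number in $(1\pm\delta)\|z\|_1$.
- **Point queries** [7]. With $\tilde O(m)$ bits, one obtains $\tilde z$ with $\|\tilde z-z\|_\infty\le\|z\|_1/m$.
- **$\ell_1$-sampling** [14]. With $\tilde O(1)$ bits, for $z\ne0$, one obtains an index $e$ drawn with probability $|z_e|/\|z\|_1$, and an estimate of $z_e$ with error at most $|z_e|/2$.

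The last guarantee means that the output can be coupled with an exact sample.

### 2.3. Review of Probabilistic Tools

Let $\sigma_i$ be independent uniform signs. The contraction principle [23, Lemma 26.9] gives, for bounded $G\subseteq\mathbb R^n$ and real $c_i$,

$$\mathbf E\sup_{g\in G}\sum_i\sigma_ic_i|g_i|\le\mathbf E\sup_{g\in G}\sum_i\sigma_ic_ig_i.\tag{6}$$

If $X$ is a sum of independent $[0,1]$-valued variables, Bernstein's inequality gives

$$\Pr\big[|X-\mathbf EX|\ge\tfrac12\mathbf EX+t\big]\le2\exp(-t/5).\tag{7}$$

The next lemma is a standard inclusion–exclusion argument; compare [9].

**Lemma 1.** *Let $\xi_1,\dots,\xi_n\in\{0,1\}$ be $k$-wise independent, with means $\theta_i$ satisfying $\mu=\sum_i\theta_i\le k/12$. Their law is within total variation distance $2^{-k}$ of the product law with the same means.*

*Proof.* Let $|S|\le k$. By the Bonferroni inequalities, the probability that the support of $\xi$ equals $S$ lies in an interval determined by the $k$-wise marginals. This interval has length $\sum_{S'\supseteq S,\,|S'|=k}\theta_{S'}$. These lengths sum to at most $(2\mu)^k/k!$. Under either law, supports of size greater than $k$ have total probability at most $\mu^k/k!$. The distance is therefore at most $(2\mu)^k/k!\le2^{-k}$. ∎

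## 3. SAMPLING SUBPROBLEMS OF A MULTILINEAR PROGRAM

Fix $q\ge1$. For $p\in\mathbb R^n_{\ge0}$ and $\eta>0$, define the *loss*

$$L(a;p,\eta)=\sum_eL_e(a;p,\eta),\qquad L_e(a;p,\eta)=\min\Big\{|a_e|,\ \frac{a_e^2}{q\eta p_e}\Big\}.$$

It is nonincreasing in $\eta$ and in each $p_i$. For $t\ge1$ and $w\ge0$, with $pw$ denoting the coordinatewise product, the definition gives

$$L(a;p/t,\eta)\le t^rL(a;p,\eta),\tag{8}$$

$$L(a^w;pw,\eta)=\sum_ew_eL_e(a;p,\eta).\tag{9}$$

Identity (9) shows that good probabilities for an instance induce good probabilities for a sample of it.

**Lemma 2.** $\displaystyle \mathcal E_q(a)\le\inf_{p\in\Delta,\,\eta>0}\{\eta+L(a;p,\eta)\}\le4\,\mathcal E_q(a)$.

*Proof.* Given $p$ and $\eta$, let $b$ retain the coefficients with $|a_e|\le q\eta p_e$. Let $L'$ be their contribution to $L=L(a;p,\eta)$. Then $\|a-b\|_1=L-L'$ and $\Gamma(b)/\sqrt q\le\sqrt{\eta L'}\le\eta+L'$. This proves the first inequality.

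Now let $b$ be arbitrary. For each $e$, either $|a_e|\le2|a_e-b_e|$ or $|a_e|\le2|b_e|$. Hence

$$L(a;p,\eta)\le2\|a-b\|_1+\frac4{q\eta}\sum_e\frac{b_e^2}{p_e}.$$

Adding $\eta$ and taking the infimum over $p$ and $\eta$ gives at most $2\|a-b\|_1+4\Gamma(b)/\sqrt q$. ∎

The next proof follows the minimax and symmetrization argument of Bender and Krauthgamer [4]. A related comparison for polynomials appears in [3].

**Lemma 3.** *Let $w_i\ge0$ be independent, with mean one and finite variance. For every instance $b$,*

$$\mathbf E|\mathrm{OPT}(b^w)-\mathrm{OPT}(b)|\le3^r\sum_{|S|\le r-1}\Big(\sum_{i\notin S}b_{S\cup\{i\}}^2\operatorname{Var}w_i\Big)^{1/2}.$$

*Proof.* Let $X=\mathrm{OPT}(b^w)-\mathrm{OPT}(b)$. Evaluating at a fixed maximizer for $b$ shows that $\mathbf EX\ge0$. Hence $\mathbf E|X|\le2\mathbf EX_+$.

For $\beta\in\mathbb R^n_{\ge0}$, let $G(\beta)$ be the convex hull of $0$ and the gradients $\nabla f_b(\zeta)$ with $|\zeta|\le\beta$. Let $x$ maximize $f_b$ subject to $|x|\le w$. For each $y\in[-1,1]^n$, the mean value theorem gives $f_b(x)-f_b(y)=\langle g,x-y\rangle$ for some $g\in G(w+\mathbf 1)$. By the minimax theorem,

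$$X\le\min_y\max_{g\in G(w+\mathbf 1)}\langle g,x-y\rangle=\max_{g\in G(w+\mathbf 1)}\big(\langle g,x\rangle-\|g\|_1\big)\le\max_{g\in G(w+\mathbf 1)}\sum_i(w_i-1)|g_i|.$$

The right side is nonnegative, so it also bounds $X_+$.

Let $w'$ be an independent copy of $w$, and put $\beta=w+w'+\mathbf 1$. By Jensen's inequality and the inclusion $G(w+\mathbf 1)\subseteq G(\beta)$,

$$\mathbf EX_+\le\mathbf E\max_{g\in G(\beta)}\sum_i(w_i-w_i')|g_i|.$$

Exchanging $w_i$ and $w_i'$ preserves both the joint law and $\beta$. We may therefore insert random signs, apply (6), and remove the signs again. Expanding the gradient then gives

$$\mathbf EX_+\le\mathbf E\max_{g\in G(\beta)}\sum_i(w_i-w_i')g_i\le\sum_{|S|\le r-1}\mathbf E\Big[\beta_S\Big|\sum_{i\notin S}b_{S\cup\{i\}}(w_i-w_i')\Big|\Big].$$

In each term the two factors are independent, and $\mathbf E\beta_S\le3^{r-1}$. The second factor has mean at most $(2\sum_{i\notin S}b_{S\cup\{i\}}^2\operatorname{Var}w_i)^{1/2}$. Since $2\sqrt2<3$, the lemma follows. ∎

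**Theorem 1.** *Let $w$ be as in Lemma 3, let $p\in\Delta$ and $\eta>0$, and let $J$ contain every $i$ with $qp_i\operatorname{Var}w_i>1$. Then*

$$\mathbf E|\mathrm{OPT}(a^w)-\mathrm{OPT}(a)|=O\Big(\eta+L(a;p,\eta)+\sum_{i\in J}d_i\Big).$$

*Proof.* Write $L=L(a;p,\eta)$. Let $b$ retain the coefficients with $e\cap J=\emptyset$ and $|a_e|\le q\eta p_e$. Then

$$\mathbf E\|a^w-b^w\|_1=\|a-b\|_1\le L+\sum_{i\in J}d_i.$$

By (3), it remains to bound the sum in Lemma 3 for $b$. Whenever $b_e\neq0$, we have $p_e>0$ and $\operatorname{Var}w_i\le1/(qp_i)$ for all $i\in e$. By Cauchy–Schwarz, the sum is at most

$$\Big(\sum_Sp_S\Big)^{1/2}\Big(\sum_{|S|\le r-1}\sum_{i\notin S}\frac{b^2_{S\cup\{i\}}}{qp_Sp_i}\Big)^{1/2}\le\Big(3r\sum_e\frac{b_e^2}{qp_e}\Big)^{1/2}\le\sqrt{3r\eta L}=O(\eta+L).\qquad∎$$

We next show how to choose $p$. The rounding is a filtering step in the style of Lin and Vitter [20]. For a set $T$ and an integer $K$, let $\mathcal P=\{2^{-K},2^{1-K},\dots,1\}^T$.

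**Theorem 2.** *Suppose that $|T|\le2^K$. Let $\phi_1,\dots,\phi_m$ be nonnegative, coordinatewise nonincreasing functions on $\mathcal P$, each depending on at most $r$ coordinates and given by a table of rationals. In polynomial time one can find $p\in\mathcal P$ with $\sum_ip_i\le5r$ such that*

$$\sum_s\phi_s(p)\le2\sum_s\phi_s(p')\qquad\text{for every }p'\in\mathcal P\text{ with }\sum_ip_i'\le1.$$

*Proof.* Identify $p_i=2^{\ell_i-K}$ with its level $\ell_i\in\{0,\dots,K\}$. Let $e_s$ be the set of coordinates on which $\phi_s$ depends. Introduce variables $\pi_s\ge0$ and $y_{i,\ell}\in[0,1]$ for $1\le\ell\le K$, and put $y_{i,K+1}=0$. Minimize $\sum_s\pi_s$ subject to

$$\sum_{i\in T}\sum_{\ell=1}^K2^{\ell-K}y_{i,\ell}\le2,$$

$$\pi_s\ge\phi_s(\ell)\Big(1-\sum_{i\in e_s}y_{i,\ell_i+1}\Big)\qquad\text{for all }s\text{ and all }\ell\in\{0,\dots,K\}^{e_s}.$$

Suppose that $p'$ has levels $\ell'$ and total mass at most one. Set $y_{i,\ell}=\mathbf 1[\ell\le\ell_i']$ and $\pi_s=\phi_s(p')$. The first constraint holds by summing a geometric series. In the second, either some $\ell_i<\ell_i'$ and the right side is nonpositive, or $\ell\ge\ell'$ on $e_s$ and monotonicity applies. So the optimum is at most $\sum_s\phi_s(p')$.

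Given an optimal solution, let $\ell_i$ be the largest $\ell$ with $y_{i,\ell}\ge1/(2r)$, or $0$ if there is none. Then $y_{i,\ell_i+1}<1/(2r)$, so the resulting $p$ satisfies $\phi_s(p)\le2\pi_s$. The first constraint gives $\sum_ip_i\le|T|2^{-K}+4r\le5r$. ∎

## 4. A ONE-PASS APPROXIMATION ALGORITHM FOR MAX-CUT

### 4.1. The Algorithm

We may assume that $\epsilon\le1/10$ and that $q$ is a power of two. Choose a large constant $C_1$ and then a large constant $C_2$. Put

$$\gamma=2+\ln D,\qquad N=\lceil C_1\gamma q/\epsilon\rceil,\qquad K=\lceil\log_2(2N)\rceil,\qquad m=\lceil C_2\gamma^{4r}q/\epsilon^2\rceil.$$

Here $D=n^{O(1)}$ is a power of two, chosen so that $D\ge2^K$, and $D\ge3W$ for every admissible stream.

We use three mutually independent families of variables, each variable uniform on $\{1/D,2/D,\dots,1\}$. The families $(u_i)$ and $(v_i)$ are $12N$-wise independent. The family $(\rho_{i,e})$, indexed by pairs with $i\in e$, is pairwise independent. Define

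$$U_i=\lceil1/u_i\rceil,\qquad V_i=\lceil1/v_i\rceil,\qquad R_{i,e}=\lceil1/\rho_{i,e}\rceil.$$

Each of these has mean at most $\gamma$.

**The SampleAfterwards algorithm.**

*During the pass.* Translate each update of $a$ into updates of the vectors

$$z^{(1)}_{i,e}=a_eU_iR_{i,e}\quad(i\in e),\qquad z^{(2)}_e=a_eU_e,\qquad z^{(3)}_e=a_eU_eV_e.$$

Write $Y=\|z^{(2)}\|_1$ and $Y'=\|z^{(3)}\|_1$. With independent randomness, maintain sketches that provide:

- an estimate $\hat W\in[W,3W]$;
- point queries $\tilde z^{(1)}$ with error at most $\|z^{(1)}\|_1/m$;
- $m$ independent $\ell_1$-samples $e_s$ from $z^{(2)}$, with estimated values $y_s$, and an estimate $\hat Y\in(1\pm\frac12)Y$;
- $m$ independent $\ell_1$-samples $e_s'$ from $z^{(3)}$, with their signs $\tau_s$, and an estimate $\hat Y'\in(1\pm\epsilon\gamma^{-2r})Y'$.

*After the pass.* If $\hat W=0$, return $0$. Otherwise proceed as follows.

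1. **Form a pool.** Put $\lambda=\epsilon\hat W/q$ and
$$\tilde s_i=\frac{\max_{e\ni i}|\tilde z^{(1)}_{i,e}|}{\lambda U_i},\qquad T=\{i:\tilde s_i\ge u_i\}.$$
Abort if $|T|>N$. Set $w_i=1/\min\{1,\tilde s_i\}$ on $T$, and $w_i=0$ elsewhere.

2. **Choose probabilities.** Put $c_e=w_e/U_e$ and
$$\hat L(p,\eta)=\frac{\hat Y}m\sum_{s:\,e_s\subseteq T}c_{e_s}\min\Big\{1,\frac{c_{e_s}|y_s|}{q\eta p_{e_s}}\Big\}.$$
For each $\eta$ in $H=\{2^j\epsilon\hat W:0\le j\le\lceil\log_2(5/\epsilon)\rceil\}$, apply Theorem 2 to the summands. Among the resulting pairs $(p,\eta)$, keep one that minimizes $\eta+\hat L(p,\eta)$.

3. **Subsample and solve.** Put $t_i=\min\{1,qp_i\}$ and $Q=\{i\in T:v_i\le t_i\}$. Abort if $|Q|>5000rq$. Set $w_i'=1/t_i$ on $Q$, and $w_i'=0$ elsewhere. With $c_e'=w_ew_e'/(U_eV_e)$, return
$$Z=\max_{x\in\{\pm1\}^Q}\ \frac{\hat Y'}m\sum_{s:\,e_s'\subseteq Q}c'_{e_s'}\tau_sx_{e_s'}.$$

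By construction $w_i\le U_i$ and $w_i'\le V_i$, so $c_e,c_e'\in[0,1]$.

### 4.2. Analysis of the Implementation and Running Time

The random families are generated by random polynomials over a binary field, whose descriptions take $O(N\log n)$ bits. The scaled vectors have integer entries of polynomial size, so Section 2.2 applies. The memory held during the pass is therefore $\tilde O(q/\epsilon^2)$ bits.

Each update takes polynomial time, which we have not optimized. Steps 1 and 2 take polynomial time, and Step 3 enumerates $2^{O(q)}$ assignments. Our space bounds refer to the memory held while the input is read. Solving the linear programs afterwards uses $\mathrm{poly}(q,1/\epsilon,\log n)$ workspace.

### 4.3. The Main Theorem

**Theorem 3.** *Fix $r\ge2$, and let $q\ge1$ and $0<\epsilon<1$. Let $a$ be given by a turnstile stream satisfying the polynomial bounds of Section 2.2. SampleAfterwards makes one pass, during which it stores $\tilde O(q/\epsilon^2)$ bits. In further time $2^{O(q)}+\mathrm{poly}(n)$, it returns $Z$ such that, with probability at least $9/10$,*

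$$|Z-\mathrm{OPT}(a)|=O\big(\mathcal E_q(a)+\epsilon\|a\|_1\big).$$

Taking $q=\Theta(\epsilon^{-2})$, rescaling $\epsilon$, and using (4) and (5) gives the following.

**Corollary 1.** *In the same model, $\tilde O(\epsilon^{-4})$ bits suffice to estimate $\mathrm{OPT}(a)$ within $\epsilon\,\Gamma(a)$, or $\mathrm{MC}(A)$ within $\epsilon\,\Gamma(A)$, with probability $9/10$.*

**Corollary 2.** *In the same model, one pass gives a $(1\pm\epsilon)$-estimate with probability $9/10$ in each of the following cases, where $\kappa,k\ge1$ are given in advance.*

*(a) For $\mathrm{MC}(A)$, with $\tilde O(\kappa/\epsilon^4)$ bits, if the final matrix is nonnegative and $\Gamma(A)^2\le\kappa W^2$. One may take $\kappa=8$ for metrics, $\kappa=O(1)$ for core-dense matrices, and $\kappa=2k$ for nonnegative matrices of rank at most $k$.*

*(b) For $\|M\|_{\infty\to1}=\max_{x,y\in\{\pm1\}^n}x^TMy$, with $\tilde O(k^2/\epsilon^4)$ bits, if the final matrix $M$ has rank at most $k$. Its entries may have either sign.*

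*Proof.* (a) Use Theorem 3 with $q=\kappa/\epsilon^2$, note that $\mathrm{MC}(A)\ge W/2$, and rescale $\epsilon$.

For the examples, put $\bar d=2W/n$ and $p_i=(d_i+\bar d)/(4W)$. Then

$$\Gamma(A)^2\le16W^2\sum_{i<j}\frac{A_{ij}^2}{(d_i+\bar d)(d_j+\bar d)},$$

and core-density [10] means that this sum is $O(1)$. For a metric, the triangle inequality gives $A_{ij}\le(d_i+d_j)/n$. Hence $p_ip_j\ge A_{ij}/(8W)$, and $\Gamma(A)^2\le8W^2$.

For the rank bound, discard isolated vertices and take $p_i=d_i/(2W)$. Then $\Gamma(A)^2\le2W^2\|F\|_F^2$, where $F_{ij}=A_{ij}/\sqrt{d_id_j}$. The matrix $F$ has rank at most $k$ and eigenvalues in $[-1,1]$, so $\|F\|_F^2\le k$.

(b) By Grothendieck's factorization theorem [21], there are probability vectors $\alpha,\beta$ with $M_{ij}=\sqrt{\alpha_i\beta_j}\,F_{ij}$ and $\|F\|_2\le2\|M\|_{\infty\to1}$. For the polynomial $x^TMy$, the choice $p=(\alpha,\beta)/2$ gives $\Gamma\le2\|F\|_F\le4\sqrt k\,\|M\|_{\infty\to1}$. Apply Corollary 1 with accuracy $\epsilon/(4\sqrt k)$. ∎

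In the model of [8], each entry of $A$ appears once per pass, in arbitrary order, and a word holds a real number or an index.

**Corollary 3.** *In this model, three passes and $q\epsilon^{-2}\,\mathrm{polylog}(2q/\epsilon)$ words suffice for (2), with probability $3/4$ and for arbitrary real weights. The time is $\mathrm{poly}(q/\epsilon)$ per entry, plus $2^{O(q)}+\mathrm{poly}(q/\epsilon)$ at the end. In particular, error $\epsilon\,\Gamma(A)$ is achieved with $\epsilon^{-4}\,\mathrm{polylog}(2/\epsilon)$ words.*

The proof is in Section 4.6.

### 4.4. Intuition behind the Proof of Theorem 3

There are three levels of approximation. At the *first*, we sample about $q/\epsilon$ variables roughly in proportion to their degrees. The variables that an optimal $q$-sample would include at a higher rate have total degree only $O(\epsilon W)$. The pool is therefore nearly as accurate as that optimal sample.

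At the *second* level, we learn probabilities on the pool. There are $\exp(\tilde O(q/\epsilon))$ candidates, and their losses are needed only up to a constant factor and an additive $\epsilon W$. By (7), this takes $\tilde O(q/\epsilon^2)$ random coefficients.

At the *third* level, we pass to $O(q)$ variables and estimate all $2^{O(q)}$ objective values within $O(\epsilon W)$. This again takes $\tilde O(q/\epsilon^2)$ coefficients. All of these coefficients can be drawn in advance, because $U_i$ and $V_i$ dominate every weight that we may later choose.

The following example shows why a standard sampling rule cannot replace the second level. Fix $\ell\ge3$. Take an edge of weight 1, $k$ disjoint $\ell$-cycles with weights $\pm k^{-3/2}$, and at least $k^{3/2}$ isolated vertices. Dividing the probability equally between the edge and the cycles gives $\Gamma^2\le16+4\ell^3$.

Choose the signs at random, subject to a prescribed product that is the same on every cycle. The two possible products give Max-Cut values about $k^{-1/2}$ apart. For a suitable $k=\Theta_\ell(\epsilon^{-2})$, an estimate with error $\epsilon\Gamma$ must distinguish them. An induced subgraph with no complete cycle has the same law in both cases.

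Under uniform, degree, or squared-length sampling, each cycle vertex has probability at most $k^{-3/2}$. So $t$ draws contain a complete cycle with probability at most $k(tk^{-3/2})^\ell$. These three rules therefore need $\Omega_\ell(\epsilon^{-3+2/\ell})$ vertices, whereas our final sample has $O(\epsilon^{-2})$.

### 4.5. Proof of Theorem 3

Assume that $a\ne0$, and write $\mathcal E=\mathcal E_q(a)$ and $h=a^w$. By Lemma 2, we can fix $p^*\in\Delta$ and $\eta^*>0$ with

$$\eta^*+L(a;p^*,\eta^*)\le5\mathcal E.\tag{10}$$

Call an event *likely* if its failure adds at most $1/500$ to the overall failure probability. We use fewer than fifty such events and finish with a union bound. It is likely that all the sketches meet their guarantees. By independence within each monomial and Markov's inequality, each of the bounds

$$\|z^{(1)}\|_1=O(\gamma^2W),\qquad Y=O(\gamma^rW),\qquad Y'=O(\gamma^{2r}W)\tag{11}$$

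is likely, with constants independent of $C_1$ and $C_2$. When we take expectations over $\rho$, $u$, or $v$ below, we do not condition on these events.

**Lemma 4.** *On an intersection of likely events, the following hold.*

*(i) $|T|\le N$.*

*(ii) $|\mathrm{OPT}(h)-\mathrm{OPT}(a)|=O(\mathcal E+\epsilon W)$.*

*(iii) There are $p'\in\mathcal P$ with $\sum_ip'_i\le1$ and $\eta'\in H$ such that $\eta'+L(h;p',\eta')=O(\mathcal E+\epsilon W)$.*

*Proof.* Fix $\hat W\in[W,3W]$, and define

$$s_i=\frac1\lambda\max_{e\ni i}|a_e|R_{i,e},\qquad\theta_i=\min\{1,s_i\}.$$

These numbers do not depend on $u$. By (11) and the choice of $C_2$, the point-query error is at most $\epsilon\lambda$. Therefore

$$|\tilde s_i-s_i|\le\epsilon/U_i\le\epsilon u_i\qquad\text{for all }i.\tag{12}$$

In particular, variables with $d_i=0$ do not enter $T$, and we ignore them. For the others, integrality gives $s_i\ge1/\lambda$, and so $\theta_i\ge1/(\epsilon D)$.

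*The sampling rates.* We have $\mathbf E\sum_is_i\le r\gamma W/\lambda\le r\gamma q/\epsilon$. For large $C_1$, it is therefore likely that

$$\sum_is_i\le N/2000.\tag{13}$$

We claim that $\Pr[\lambda s_i<t]\le2t/d_i$ for $0<t\le D$. If some $e\ni i$ has $|a_e|\ge t$, the probability is zero. Otherwise, consider the events $\rho_{i,e}\le|a_e|/t$ for $e\ni i$. Each implies $\lambda s_i\ge t$. They are pairwise independent, and their probabilities sum to at least $d_i/(2t)$. Chebyshev's inequality gives the claim.

Let $J=\{i:s_i<2qp_i^*\}$. Apply the claim with $t=2q\lambda p_i^*\le D$ to obtain

$$\mathbf E\sum_{i\in J}d_i\le4q\lambda\le12\epsilon W.$$

So it is likely that $\sum_{i\in J}d_i=O(\epsilon W)$. Fix $\rho$ for which this and (13) hold.

*An ideal sample.* Put $w_i^0=\mathbf 1[u_i\le s_i]/\Pr[u_i\le s_i]$. The denominator lies in $[(1-\epsilon)\theta_i,\theta_i]$, and it equals 1 when $s_i\ge1$. Thus $\mathbf Ew_i^0=1$ and $\operatorname{Var}w_i^0\le2/s_i$.

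If the $u_i$ were fully independent, Theorem 1, (10), and Markov's inequality would give

$$|\mathrm{OPT}(a^{w^0})-\mathrm{OPT}(a)|=O(\mathcal E+\epsilon W)\tag{14}$$

with probability $0.999$. This event depends only on the indicators $\mathbf 1[u_i\le s_i]$. By (13) and Lemma 1, it is likely under the actual law of $u$.

*The actual sample.* We bracket the computed weights between two ideal samples, a device also used in [17]. Define

$$w_i^-=\frac{\mathbf 1[u_i\le(1-\epsilon)s_i]}{(1+2\epsilon)\theta_i},\qquad w_i^+=\frac{\mathbf 1[u_i\le(1+2\epsilon)s_i]}{(1-2\epsilon)\theta_i}.$$

These depend only on $u_i$, and their means are $1+O(\epsilon)$.

Suppose that (12) holds. If $i\in T$, then $u_i\le(1+2\epsilon)s_i$ and $|\tilde s_i-s_i|\le2\epsilon s_i$. If $u_i\le(1-\epsilon)s_i$, then $i\in T$. Hence $w_i\in[w_i^-,w_i^+]$, and the same holds for $w_i^0$. It follows that

$$\|h-a^{w^0}\|_1\le\sum_e|a_e|(w_e^+-w_e^-).$$

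The right side has mean $O(\epsilon W)$. Together with (3), (14), and Markov's inequality, this proves (ii). Also, $T\subseteq\{i:u_i\le2s_i\}$, and the latter set has expected size at most $N/1000$. This proves (i).

*A good candidate.* Put $p^\circ=p^*w$. By (9),

$$\sum_ip_i^\circ\le\sum_ip_i^*w_i^+,\qquad L(h;p^\circ,\eta^*)\le\sum_ew_e^+L_e(a;p^*,\eta^*).$$

The right sides have means $O(1)$ and $O(\mathcal E)$. It is therefore likely that the first is at most a constant $\Lambda\ge1$, and that the second is $O(\mathcal E)$.

For $i\in T$, round $p_i^\circ/(4\Lambda)$ up to the next element $p_i'$ of $\{2^{-K},\dots,1\}$. Then $\sum_ip_i'\le\frac12+N2^{-K}\le1$. Since $\eta^*\le5W$ by (5) and (10), we can also round $\eta^*$ up to some $\eta'\in H$ with $\eta'\le2\eta^*+\epsilon\hat W$. Monotonicity and (8) give (iii). ∎

**Lemma 5.** *It is likely that the pair chosen in Step 2 satisfies $\eta+L(h;p,\eta)=O(\mathcal E+\epsilon W)$.*

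*Proof.* Fix all the randomness used in Step 1. This determines $T$, $h$, and $z^{(2)}$, and it is independent of the randomness inside the samplers of $z^{(2)}$. For a candidate $(\bar p,\bar\eta)\in\mathcal P\times H$, define

$$\psi(e)=c_e\min\Big\{1,\frac{|h_e|}{q\bar\eta\,\bar p_e}\Big\}\quad\text{for }e\subseteq T,$$

and $\psi(e)=0$ otherwise. Then $\psi\in[0,1]$. Since $h_e=c_ez^{(2)}_e$, the quantity

$$\bar L(\bar p,\bar\eta)=\frac Ym\sum_s\psi(e_s)$$

has mean $L(h;\bar p,\bar\eta)$. By (7), the inequality

$$|\bar L(\bar p,\bar\eta)-L(h;\bar p,\bar\eta)|\le\tfrac12L(h;\bar p,\bar\eta)+\epsilon W\tag{15}$$

fails with probability at most $2\exp(-\epsilon Wm/(5Y))$. By (11), this is $2\exp(-\Omega(C_2\gamma^{3r}q/\epsilon))$.

The number of candidates is at most $(K+1)^N|H|=\exp(O(C_1\gamma^2q/\epsilon))$. For large $C_2$, it is therefore likely that (15) holds for all of them.

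The accuracy of $\hat Y$ and of the $y_s$ gives $\bar L/4\le\hat L\le9\bar L/4$ for every candidate. Let $(p',\eta')$ be as in Lemma 4(iii). By Theorem 2 and (15),

$$\eta+\hat L(p,\eta)\le\eta'+2\hat L(p',\eta')=O(\mathcal E+\epsilon W).$$

A second use of (15) gives $L(h;p,\eta)\le8\hat L(p,\eta)+2\epsilon W$, and the lemma follows. ∎

**Lemma 6.** *On an intersection of likely events, Step 3 does not abort, and*

$$|Z-\mathrm{OPT}(h)|=O\big(\eta+L(h;p,\eta)+\epsilon W\big).$$

*Proof.* Fix all the randomness used in Steps 1 and 2. It is independent of $v$. We have $\mathbf E|Q|=\sum_it_i\le5rq\le N$, so it is likely that Step 3 does not abort.

Each $t_i$ is a multiple of $1/D$. Hence, for $i\in T$, the weight $w_i'$ has mean one and variance $1/t_i-1\le1/(qp_i)$. Apply Theorem 1 to $h$, with probabilities $p/(5r)$ and $J=\emptyset$. By (8), Markov's inequality, and Lemma 1, it is likely that

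$$|\mathrm{OPT}(h^{w'})-\mathrm{OPT}(h)|=O\big(\eta+L(h;p,\eta)\big).$$

Now fix $v$ as well. The coefficients of $h^{w'}$ are $c_e'z_e^{(3)}$. For each $x\in\{\pm1\}^Q$, consider the terms $c'_{e_s'}\tau_sx_{e_s'}$, read as zero when $e_s'\not\subseteq Q$. They are independent, lie in $[-1,1]$, and have mean $f_{h^{w'}}(x)/Y'$.

Apply Hoeffding's inequality and a union bound over the $2^{O(q)}$ assignments. It is likely that every average is within $O(\sqrt{q/m})=O(\epsilon\gamma^{-2r})$ of its mean. Multiplying by $\hat Y'$ in place of $Y'$ adds an error of at most $\epsilon\gamma^{-2r}Y'$. By (11),

$$|Z-\mathrm{OPT}(h^{w'})|=O(\epsilon\gamma^{-2r}Y')=O(\epsilon W).\qquad∎$$

Lemmas 4–6 give the error bound of Theorem 3, and Section 4.2 gives the resource bounds. ∎

### 4.6. Proof of Corollary 3

Discard isolated vertices, keep $p^*$ and $\eta^*$ from (10), and put $N_0=q/\epsilon$. Draw a Poisson number with mean $N_0$, and abort if it exceeds $1000N_0$. In the first pass, compute $W$ and $\sum_{i<j}A_{ij}$. Also draw that many independent edges by reservoir sampling, with probabilities $|A_{ij}|/W$, and take a random endpoint of each.

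The multiplicities $n_i$ of the vertices are independent Poisson variables with means $s_i=N_0d_i/(2W)$. In the second pass, compute $d_i$ for the sampled vertices. The weights $w_i=n_i/s_i$ have mean one and variance $1/s_i$.

The set $J=\{i:s_i<qp_i^*\}$ has total degree at most $2\epsilon W$. By Theorem 1, it is likely that

$$|\mathrm{OPT}(a^w)-\mathrm{OPT}(a)|=O(\mathcal E+\epsilon W).$$

By Markov's inequality, (8), (9), and Lemma 2, it is also likely that $\|a^w\|_1=O(W)$ and $\mathcal E_q(a^w)=O(\mathcal E)$.

In the third pass, round the coefficients of $a^w$ to multiples of $\epsilon W/N_0^2$. This changes the instance by $O(\epsilon W)$ in $\ell_1$, so it changes $\mathrm{OPT}$ and $\mathcal E_q$ by $O(\epsilon W)$. After rescaling, we have an instance on $O(N_0)$ variables with integer coefficients of size $\mathrm{poly}(N_0)$. Feed it to SampleAfterwards, and apply Theorem 3 with $O(N_0)$ in place of $n$. ∎

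## 5. LOWER BOUNDS

We first show that $\mathcal E_q$ reflects a real limitation of sampling vertices independently and solving the reweighted subproblem. The bound applies to every pattern of magnitudes, even if the probabilities are chosen with full knowledge of that pattern. Write $S(A)=\sum_j(\sum_iA_{ij}^2)^{1/2}$.

**Theorem 4.** *Let $A$ be symmetric with zero diagonal, and let $\theta\in(0,1]^n$ satisfy $\sum_i\theta_i\le q$. Independently for each $i$, let $w_i$ equal $1/\theta_i$ with probability $\theta_i$, and $0$ otherwise. Obtain $B$ from $A$ by giving the edges independent uniform signs. Then*

$$\mathbf E[\mathrm{MC}(B^w)-\mathrm{MC}(B)]\ge\frac{\mathcal E_q(A)}{600}-\frac32S(A).$$

Note that $\mathcal E_q(B)=\mathcal E_q(A)$. Some subtracted term is needed, since keeping every vertex causes no error. By (5), this term is negligible for unweighted graphs whose minimum degree is much larger than $q$.

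*Proof.* Let $M$ be symmetric with zero diagonal, and let $b_{\{i,j\}}=\sigma_{ij}M_{ij}$ with random signs $\sigma_{ij}$. We first verify the standard estimate

$$S(M)/6\le\mathbf E\,\mathrm{OPT}(b)\le3S(M).\tag{16}$$

For the lower bound, choose a uniformly random set $I$. Set $x_i=1$ outside $I$, and set $x_j=\operatorname{sign}\sum_{i\notin I}\sigma_{ij}M_{ij}$ for $j\in I$. Edges that do not cross $I$ contribute zero in expectation. By Jensen's and Khintchine's inequalities, the others contribute at least

$$\tfrac14\sum_j\mathbf E\Big|\sum_i\sigma_{ij}M_{ij}\Big|\ge\frac{S(M)}{4\sqrt2}.$$

For the upper bound, let $g_j(x)=\sum_{i<j}\sigma_{ij}M_{ij}x_i$. These random functions are independent, and $\mathrm{OPT}(b)\le\max_x\sum_j|g_j(x)|$. With fresh signs $\tau_j$, symmetrization and (6) bound the expectation by

$$\max_x\sum_j\mathbf E|g_j(x)|+2\,\mathbf E\max_x\sum_j\tau_jg_j(x)\le3S(M).$$

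Now discard the zero rows of $A$. Put $X_j=(\sum_iA_{ij}^2w_i^2)^{1/2}$, $\mu_j=\mathbf EX_j$, and $\mu=\sum_j\mu_j$. Then $\mathbf ES(A^w)=\mu$. By (4) and (16), the expectation in the theorem is at least $\mu/12-\frac32S(A)$. It remains to show that $\mathcal E_q(A)\le50\mu$.

Fix $j$ and put $\eta_j=4\mu_j$, so that $\Pr[X_j>\eta_j]\le1/4$. Call $i$ *large* if $|A_{ij}|>\eta_j\theta_i$, and *small* otherwise. With probability at least $3/4$, no large index is sampled. The disjoint events that exactly one specified large index is sampled therefore give

$$\mu_j\ge\tfrac34\sum_{i\text{ large}}|A_{ij}|.$$

Next let $\Sigma=\sum_{i\text{ small}}A_{ij}^2w_i^2$, so that $\operatorname{Var}\Sigma\le\eta_j^2\,\mathbf E\Sigma$. If $\mathbf E\Sigma>8\eta_j^2$, Chebyshev's inequality would give $\Pr[\Sigma>4\eta_j^2]>1/2$, which is impossible since $\Sigma\le X_j^2$. Hence $\sum_{i\text{ small}}A_{ij}^2/\theta_i\le8\eta_j^2$. Combining the two cases,

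$$\sum_i\min\Big\{|A_{ij}|,\frac{A_{ij}^2}{\eta_j\theta_i}\Big\}\le\tfrac43\mu_j+8\eta_j\le34\mu_j.$$

Finally, take $p_i=\frac12(\theta_i/q+\mu_i/\mu)$ and $\eta=16\mu$. Then $p\in\Delta$ and $q\eta p_ip_j\ge\eta_j\theta_i$, so the loss is at most $34\mu$. Lemma 2 gives $\mathcal E_q(A)\le50\mu$. ∎

The next bound is a direct consequence of a theorem of Li and Woodruff. It counts linear measurements of real inputs, and it is not a lower bound on bits.

**Proposition 1.** *Let $\epsilon$ be sufficiently small and $n\ge\epsilon^{-2}$. Suppose that a randomized linear sketch estimates $\mathrm{MC}(A)$ within $\epsilon\,\Gamma(A)$, with probability $3/4$, for every real symmetric $A$ with zero diagonal. Then it makes $\Omega(\epsilon^{-4})$ measurements.*

*Proof.* Let $G$ be a $t\times t$ standard Gaussian matrix, and let $g,g'$ be independent standard Gaussian vectors. By [18, Theorem 4], there is a constant $c>0$ with the following property. Any fixed family of at most $c/s^4$ linear measurements has laws within total variation distance $1/10$ on $M=G$ and on $M=G+sg{g'}^T$.

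Take $t=\lfloor\epsilon^{-2}/100\rfloor$ and $s=20/\sqrt t$. Let $A$ be the bipartite graph with weight matrix $M$, padded with isolated vertices. Then

$$\mathrm{MC}(A)=\tfrac12\big(\mathbf 1^TM\mathbf 1+\|M\|_{\infty\to1}\big).$$

With probability tending to one as $t\to\infty$, we have

$$\|G\|_{\infty\to1}\le t\|G\|_2\le3t^{3/2},\qquad s\|g\|_1\|g'\|_1\ge10t^{3/2}.$$

With probability tending to one we also have, in both cases, $|\mathbf 1^TM\mathbf 1|\le t^{3/2}/10$ and $\epsilon\,\Gamma(A)\le2\epsilon t\|M\|_F\le0.3\,t^{3/2}$. So $\mathrm{MC}(A)$ is at most $1.55\,t^{3/2}$ in the first case and at least $3.45\,t^{3/2}$ in the second, and the estimate separates them. Fixing the randomness of the sketch shows that it makes more than $c/s^4=\Omega(\epsilon^{-4})$ measurements. ∎

The linear dependence on $\kappa\le n$ in Corollary 2(a) is also necessary, for small constant $\epsilon$. Every nonnegative graph on $k$ vertices satisfies its hypothesis with $\kappa=2k$, and such graphs require $\Omega(k)$ bits in one pass [16].

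## 6. CONCLUSION

For estimating the Max-Cut value, the sampling probabilities need not be known before the input is read. One pass matches the bound (1) for the best probabilities, using space within polylogarithmic factors of that needed to store a uniform sample. The same method handles Boolean constraints of any fixed arity, and the exponent of $1/\epsilon$ does not depend on the arity.

Several questions remain. Our lower bounds treat $\kappa$ and $\epsilon$ separately, so they do not show that the product $\kappa/\epsilon^4$ is necessary. We do not know whether one pass can achieve error $\epsilon\,\Gamma(A)$ with a number of words independent of $n$. It would also be useful to recover from the sketch a rule that assigns each vertex to a side of a nearly maximum cut.
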